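\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Vc{\mathcal{V}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\one{\mathbf{1}}

\begin{document}

\title{Tacit collusion under optimal ESG incentive schemes:\\
a uniqueness threshold and a finite-horizon folk theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
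We study the game that a linear team contract induces in the continuous-time ESG disclosure model of Ben Tahar, Possama\"i and Tan, which has exponential utilities, quadratic costs, signed unbounded efforts and a finite horizon. The recommended efforts are strictly dominant in the static game. We ask whether they are the only Nash equilibrium of the dynamic one. When all Brownian motions are observed, the answer depends on one number $\chi_i$ per agent, the product of his risk aversion, his effort cost and the residual variance of his signal. If no $\chi_i$ equals $1$, the equilibrium is unique exactly when $\chi_i>1$ for every agent on a cycle of cross-signal loadings. If all $\chi_i<1$ and each agent is paid on some other agent's signal, a folk theorem holds despite the deadline: equilibrium gains per unit of time converge to an explicit convex set with non-empty interior. Under the same assumptions, and for every horizon, the optimal contract has an equilibrium that all agents strictly prefer to the recommended one, unless its loadings satisfy a weighted form of identity pooling. When only the signals and the traded factor are observed, and below the corresponding threshold, weighted identity pooling is necessary and sufficient to exclude such collusion, and the principal loses at least what the agents gain. The new equilibria rely on unbounded punishments. Stopping the contract at a high level removes them at a vanishing cost.
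\end{abstract}

\section{Introduction}

The model of Holmstr\"om and Milgrom \cite{HM87} has been extended to teams by Koo, Shim and Sung \cite{KSS}, \'Elie and Possama\"i \cite{EP}, and Hern\'andez-Santib\'a\~nez \cite{HS}. In this theory, the principal recommends an effort to each agent, checks that the recommendation is a Nash equilibrium, and is usually credited with the payoff of that equilibrium. The convention is harmless when the equilibrium is unique. It is hard to defend when the same contract has a second equilibrium that every agent prefers.

\medskip
The ESG disclosure model of Ben Tahar, Possama\"i and Tan \cite{BPT} raises this issue in a pure form. Each agent controls only his own signal $Q^i$, and nobody influences the traded factor $S$. The technology thus creates no interaction. To share risk, however, the optimal contract pays agent $i$ on the other signals $Q^j$. Any strategic interaction is therefore of the principal's own making.

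\medskip
There are good reasons to expect it to be innocuous. The contract is linear, so each recommended effort is strictly dominant in the static game. The horizon is finite, so cooperation should unravel from the deadline. All effort profiles induce equivalent probability measures, so no threat can be hidden off the equilibrium path. We show that this reasoning gives the right answer on one side of an explicit threshold, and fails on the other.

\medskip
Let $\gamma_i$, $c_i$, $\nu_i$ and $\rho_i$ be the risk aversion, effort cost, signal volatility and correlation parameter of agent $i$, and set
\begin{equation}\label{eq:chi}
\chi_i\coloneqq\gamma_ic_i\nu_i^2(1-\rho_i^2).
\end{equation}
Draw an arrow $j\to i$ when contract $i$ loads on signal $j\ne i$, and take the information structure of \cite{BPT}. In the first regime, $\chi_i>1$ for every agent on a directed cycle. The equilibrium is then unique, with no moment condition on efforts beyond finiteness of utilities. In the second regime, some agent on a cycle has $\chi_i<1$. There is then a continuum of equilibria, however short the horizon and however small the cross-signal loadings (Theorem \ref{th:threshold}).

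\medskip
We can say much more when all $\chi_i<1$ and every contract has a cross-signal loading. We identify the long-horizon limit of the whole set of equilibrium payoffs (Theorem \ref{th:folk}). It is described by budget-balanced side contracts, although the agents can neither sign agreements nor transfer money. We also show that, for every horizon, the recommendation attached to the \emph{optimal} contract is strictly Pareto-dominated for the agents, unless the matrix $z^Q$ of signal loadings satisfies
\[
\lambda^\top z^Q=\lambda^\top\quad\text{for some probability vector }\lambda
\]
(Theorem \ref{th:collusion}). With equal weights, this is the identity pooling that \cite{BPT} obtains for an infinitely risk-averse principal. Identity pooling thus acquires a second role, as a safeguard against collusion. In the homogeneous calibration of \cite{BPT}, the recommendation is dominated for every positive risk aversion of the principal.

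\medskip
The mechanism is the following. An agent can be assigned a debt, which he works off through a short burst of effort. If he fails, a colleague punishes him by moving a signal on which he is paid. The colleague complies because of a larger debt, enforced in the same way over a shorter time. The traded factor provides a public lottery that ends this escalation after finitely many rounds. No round is known to be the last, so backward induction has no starting point. The threshold appears because working off a debt is a gamble, which the agent accepts only if his control over the noise outweighs his aversion to it.

\medskip
Unwanted equilibria of static team contracts are studied by Mookherjee \cite{Moo} and Ma \cite{Ma}. Side contracts appear in Holmstr\"om and Milgrom \cite{HM90} and Itoh \cite{Itoh}, and tacit cooperation over an infinite horizon in Che and Yoo \cite{CY}. From repeated games we borrow self-generation (Abreu, Pearce and Stacchetti \cite{APS}), the half-space description of limit payoffs (Fudenberg and Levine \cite{FL}), approachability (Blackwell \cite{Bla}), and the idea of ever harsher punishments for punishers (Rubinstein \cite{Rub}). Brownian games with an infinite horizon are treated by Sannikov \cite{San} and Bernard and Frei \cite{BF}. Before a deadline, credible cooperation has been obtained from several stage equilibria by Beno\^it and Krishna \cite{BK}, and from Poisson revision times with observed actions by Kamada and Kandori \cite{KK}. Neither ingredient is present here. Brownian monitoring with a deadline is better known as a source of uniqueness, as in Iijima and Kasahara \cite{IK}.

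\medskip
Our equilibria solve a system of quadratic BSDEs. Non-uniqueness for such systems is exhibited by Frei \cite{Frei}, and Markovian well-posedness is developed by Xing and \v{Z}itkovi\'c \cite{XZ}. The closest recent work is Wang \cite{Wang}, which gives existence and uniqueness criteria for a two-player game with exponential utilities, bounded terminal payoffs and BMO controls. Our question is different: within the BMO class our game has exactly one equilibrium (Proposition \ref{prop:cap}). Outside that class, a second solution of the BSDE proves nothing, since it need not give the agents' values. The main work is to rule out \emph{every} admissible deviation.

\medskip
The scope of the results should be stated at the outset. The new equilibria use the signed, unbounded efforts and payments allowed in \cite{BPT}. We do not settle the boundary case $\chi_i=1$. When only $(Q,S)$ is observed, our threshold remains sharp for the optimal contract of a homogeneous team, but a band of heterogeneous parameters is left unclassified.

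\medskip
Section \ref{sec:model} sets up the game. Section \ref{sec:results} describes its equilibria and interprets them. The longer proofs are in Appendix \ref{sec:proofs}.

{\small\paragraph{Notation and conventions.}
Inequalities between vectors, strict or not, hold coordinate by coordinate. We write $(e_i)$ for the canonical basis of $\R^n$, $\one_n$ for the vector of ones, $\Lambda$ for the set of probability vectors in $\R^n$, and $\Ec$ for the stochastic exponential. Processes are progressively measurable and are identified when they agree $\d t\otimes\d\P$--a.e. Constants denoted by $C$ or $\eta>0$ may change from line to line.}

\section{Principal--multiagent model}\label{sec:model}

Fix $T>0$ and integers $d>n$. Let $X$ be a $d$-dimensional Brownian motion under $\P$, with completed natural filtration $\F=(\Fc_t)_{t\le T}$, and let $\theta_1,\dots,\theta_n\in\R^d$ be linearly independent. An $\R^n$-valued effort process $\alpha$ is \emph{admissible} if $\int_0^T\|\alpha_t\|^2\d t<\infty$ a.s.\ and
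\[
\Ec\bigg(\int_0^\cdot\sum_j\alpha^j_t\theta_j\cdot\d X_t\bigg)_T
\]
has expectation one. Under the measure with this density, $X$ has drift $\sum_j\alpha^j\theta_j$.

\medskip
Let $\vartheta_i\in(0,\|\theta_i\|]$ be the distance from $\theta_i$ to the span of $(\theta_j)_{j\ne i}$. We fix unit vectors $f_0,\dots,f_n$ with
\[
f_0\cdot\theta_j=0,\qquad f_i\cdot\theta_j=\vartheta_i\one_{\{i=j\}},\qquad i,j\in\{1,\dots,n\}.
\]
Nobody influences $f_0\cdot X$, and only agent $i$ influences $f_i\cdot X$.

\subsection{Signals and information}

The model of \cite{BPT} is built on independent $n$-dimensional Brownian motions $B$ and $\bar B$, with
\[
Q^i_t=q_0^i+\nu_iB^i_t,\qquad
\frac{\d S_t}{S_t}=\mu\,\d t+\frac{\sigma}{\sqrt n}\sum_i\Big(\rho_i\d B^i_t+\sqrt{1-\rho_i^2}\,\d\bar B^i_t\Big).
\]
Here $\nu_i,\sigma>0$ and $|\rho_i|<1$. Agent $i$ adds a drift to $Q^i$ at a cost of $c_i/2$ times its square, and leaves the law of $S$ unchanged. We write this drift as $\alpha^i/\sqrt{c_i}$, so that the cost is $(\alpha^i)^2/2$. Let $\Lc\subset\R^{2n}$ be the span of the vectors with which $Q^1,\dots,Q^n$ and $\log S$ load on $(B,\bar B)$. Two information structures fit our setting.

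\medskip
\emph{Full information.} Efforts are adapted to $X=(B,\bar B)$, as in \cite{BPT}. Then
\[
\theta_i=\frac1{\nu_i\sqrt{c_i}}\bigg(e_i,-\frac{\rho_i}{\sqrt{1-\rho_i^2}}e_i\bigg).
\]
These vectors are orthogonal, so $\vartheta_i=\|\theta_i\|$ and $\gamma_i/\|\theta_i\|^2=\chi_i$.

\medskip
\emph{Market information.} Efforts are adapted to $(Q,S)$. Then $d=n+1$, and $X$ and $\theta_i$ are the projections on $\Lc$ of the previous objects. This gives
\begin{equation}\label{eq:gram}
\theta_i\cdot\theta_j=\frac1{\nu_i\nu_j\sqrt{c_ic_j}}\bigg(\one_{\{i=j\}}+\frac{\rho_i\rho_j}{n-\|\rho\|^2}\bigg),\qquad
\vartheta_i^{-2}=c_i\nu_i^2\bigg(1-\frac{\rho_i^2}n\bigg).
\end{equation}

\subsection{Problem of the agents}

A \emph{linear contract} is given by vectors $z_i\in\R^d$ and numbers $r_i$. It recommends the efforts $a_i\coloneqq\theta_i\cdot z_i$. We describe a profile by its excess effort $\delta\coloneqq\alpha-a$, write $\P^\delta$ for the associated measure, and define the $\P^\delta$--Brownian motion
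\[
W^\delta_t\coloneqq X_t-\sum_j\theta_j\int_0^t(a_j+\delta^j_s)\d s.
\]
Agent $i$ receives the amount $Y^i_T$, or equivalently $Y^i_T/S_T$ tokens, where
\[
Y^i_t\coloneqq r_i+z_i\cdot W^0_t+\tfrac12\big(a_i^2+\gamma_i\|z_i\|^2\big)t.
\]
He maximises the expectation of $-\exp\big(-\gamma_i(Y^i_T-\frac12\int_0^T(\alpha^i_t)^2\d t)\big)$, with $\gamma_i>0$.

\medskip
Set $b_{ij}\coloneqq z_i\cdot\theta_j$ for $i\ne j$, and $b_{ii}\coloneqq0$. We write $j\to i$ if $b_{ij}\neq0$, and \emph{cycles} are directed cycles of this graph. If contract $i$ is written on $(Q_T,\log S_T)$ with loading $z^{Q,i,j}$ on $Q^j_T$, then $b_{ij}=z^{Q,i,j}/\sqrt{c_j}$ for $i\ne j$. Define
\[
\Pi^i_{s,t}(\delta)\coloneqq\int_s^t\Big((b\delta_u)_i-\tfrac12(\delta^i_u)^2\Big)\d u,\qquad
\frac{\d\P^\delta_i}{\d\P^\delta}\coloneqq\Ec(-\gamma_iz_i\cdot W^\delta)_T.
\]
The process $W^{\delta,i}_t\coloneqq W^\delta_t+\gamma_iz_it$ is a $\P_i^\delta$--Brownian motion. Payment minus cost equals
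\[
r_i+z_i\cdot W^\delta_T+\frac{\gamma_i}2\|z_i\|^2T+\Pi^i_{0,T}(\delta).
\]
Hence the certainty equivalent of agent $i$ is $r_i+J_i(\delta)$, where his \emph{gain} over recommended play is
\[
J_i(\delta)\coloneqq-\frac1{\gamma_i}\log\E_i^\delta\big[\e^{-\gamma_i\Pi^i_{0,T}(\delta)}\big]\in[-\infty,\infty).
\]
A \emph{deviation} of agent $i$ from $\delta$ is an admissible $\delta'$ that agrees with $\delta$ in all coordinates $j\neq i$. We always denote its $i$th coordinate by $\beta$.

\begin{definition}\label{def:eq}
An admissible $\delta$ is an equilibrium if, for every $i$,
\begin{itemize}
\item[$(a)$] $J_i(\delta)\ge J_i(\delta')$ for every deviation $\delta'$ of agent $i$;
\item[$(b)$] $J_i(\delta)>-\infty$, and the deviation $\beta=0$ is admissible.
\end{itemize}
We let $\Vc_T\subset\R^n$ be the set of equilibrium gain vectors $J(\delta)$.
\end{definition}

Condition $(a)$ is the definition used in \cite{BPT}. Condition $(b)$ discards degenerate cases: admissibility is a joint requirement, and it should not forbid an agent to follow the recommendation. Adding $(b)$ makes our existence results stronger. The profile $\delta=0$ is an equilibrium, since $\Pi^i_{0,T}\le0$ after any deviation from it.

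\subsubsection{Reformulation of the game}

For $\zeta=(\zeta_1,\dots,\zeta_n)\in(\R^d)^n$, define the concave quadratic functions
\[
g_i(\zeta)\coloneqq\sum_jb_{ij}\,\theta_j\cdot\zeta_j-\frac12(\theta_i\cdot\zeta_i)^2-\gamma_iz_i\cdot\zeta_i-\frac{\gamma_i}2\|\zeta_i\|^2.
\]
Continuation gains will follow
\begin{equation}\label{eq:forward}
\d U^i_t=-g_i(\zeta_t)\d t+\zeta_{i,t}\cdot\d W^\delta_t,\qquad\delta^i_t=\theta_i\cdot\zeta_{i,t}.
\end{equation}
This implies
\begin{equation}\label{eq:forward2}
\d U^i=\Big(\tfrac12(\delta^i)^2-(b\delta)_i+\tfrac{\gamma_i}2\|\zeta_i\|^2\Big)\d t+\zeta_i\cdot\d W^{\delta,i}.
\end{equation}
For a deviation $\delta'$ of agent $i$ we have $\d W^{\delta,i}=\d W^{\delta',i}+\theta_i(\beta-\delta^i)\d t$. Therefore \eqref{eq:forward2} alone gives
\begin{equation}\label{eq:key}
\begin{aligned}
\e^{-\gamma_i(\Pi^i_{s,t}(\delta')+U^i_t-U^i_s)}
&=\Ec\bigg(-\gamma_i\int_s^\cdot\zeta_i\cdot\d W^{\delta',i}\bigg)_t\\
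&\quad\times\exp\bigg(\frac{\gamma_i}2\int_s^t\big((\beta-\theta_i\cdot\zeta_i)^2-(\delta^i-\theta_i\cdot\zeta_i)^2\big)\d u\bigg).
\end{aligned}
\end{equation}
The next lemma is the necessity half of the characterisation in \cite{EP,HS}. We prove it because we need it without additional integrability.

\begin{lemma}[Continuation gains]\label{lem:rep}
Let $\delta$ be an equilibrium and set
\[
U^i_t\coloneqq-\frac1{\gamma_i}\log\E^\delta_i\big[\e^{-\gamma_i\Pi^i_{t,T}(\delta)}\big|\Fc_t\big].
\]
Then $U_0=J(\delta)$, $U_T=0$, and \eqref{eq:forward} holds for some $\zeta$ with $\int_0^T\|\zeta\|^2\d t<\infty$ a.s. Moreover, $\Ec(-\gamma_i\int(z_i+\zeta_i)\cdot\d W^\delta)$ is a $\P^\delta$-martingale for every $i$.
\end{lemma}

\begin{proof}
The process $\exp(-\gamma_i(\Pi^i_{0,t}+U^i_t))$ is a positive $\P^\delta_i$-martingale. Martingale representation survives an equivalent change of measure, so this process is a constant times $\Ec(-\gamma_i\int\zeta_i\cdot\d W^{\delta,i})$. This yields \eqref{eq:forward2} and the last claim.

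Let $\tau$ be the first time $\int_0^\cdot(\|\zeta_i\|^2+\|\delta\|^2)\d t$ reaches a given level, or $T$ if it does not. Take $\beta=\theta_i\cdot\zeta_i$ before $\tau$ and $\beta=\delta^i$ afterwards. This is a deviation by Novikov's criterion, and $\d\P_i^{\delta'}/\d\P_i^\delta$ is $\Fc_\tau$-measurable. Thus
\[
\e^{-\gamma_iJ_i(\delta')}=\E_i^{\delta'}\big[\e^{-\gamma_i(\Pi^i_{0,\tau}(\delta')+U^i_\tau)}\big].
\]
By \eqref{eq:key}, the deviation is strictly profitable unless $\delta^i=\theta_i\cdot\zeta_i$ on $[0,\tau]$. Now let the level tend to infinity.
\end{proof}

\section{Structure of the equilibrium set}\label{sec:results}

\subsection{The uniqueness threshold}

\begin{theorem}[Uniqueness and multiplicity]\label{th:threshold}
Fix any linear contract and any $T>0$.
\begin{itemize}
\item[$(i)$] If $\gamma_i>\|\theta_i\|^2$ for every agent $i$ on a cycle, then $\delta=0$ is the only equilibrium.
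\item[$(ii)$] If $\gamma_i<\vartheta_i^2$ for some agent $i$ on a cycle, then for every $D>0$ there is an equilibrium with $J_i=-D$.
\end{itemize}
In particular, under full information and if no $\chi_i$ equals $1$, the equilibrium is unique if and only if $\chi_i>1$ for every agent on a cycle.
\end{theorem}

The proof is in Appendix \ref{sec:proofs}.

\paragraph{How to read the threshold.}
Give agent $i$ an additional exposure $\zeta_i$ parallel to $\theta_i$. By adapting his effort he earns $\|\theta_i\|^2\|\zeta_i\|^2/2$ per unit of time, against a risk premium $\gamma_i\|\zeta_i\|^2/2$. The threshold compares these two quantities. The contract contributes only terms that are linear in $\zeta$, which is why it matters only through its graph.

\medskip
For the optimal contract of \cite[Theorem 2.1]{BPT} with $n\geq2$, the graph is complete for Lebesgue-almost all parameters. Indeed, the formulas in \cite[Proposition 2.2]{BPT} are real-analytic in the parameters, and give positive off-diagonal loadings at $\rho=0$. For almost all parameters, that contract therefore has a unique equilibrium under full information if and only if $\min_i\chi_i>1$.

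\subsection{A folk theorem before the deadline}

We now consider teams that lie entirely below the threshold.

\begin{assumption}\label{ass:H}
For every $i$, we have $\gamma_i<\|\theta_i\|^2$, and $b_{ij}\ne0$ for some $j\neq i$.
\end{assumption}

Lemma \ref{lem:rep} asks $U$ to end exactly at $0$. The following result, proved in Appendix \ref{sec:proofs}, replaces this point by an orthant. In economic terms, the agents can burn arbitrary amounts of utility in an arbitrarily short time.

\begin{proposition}[Debts are enforceable]\label{prop:debt}
Let Assumption \ref{ass:H} hold. Let $t_0\in[0,T)$, and let $(U,\delta)$ satisfy \eqref{eq:forward} on $[0,t_0]$, with $U_0\in\R^n$ and $\zeta$ bounded. If $U_{t_0}<0$ a.s., then $\delta$ extends to an equilibrium with $J(\delta)=U_0$. In particular, $(-\infty,0)^n\subset\Vc_T$ for all $T>0$.
\end{proposition}

For $\lambda\in\Lambda$, set
\[
k(\lambda)\coloneqq\sup\bigg\{\lambda\cdot g(\zeta):\sum_i\lambda_i\zeta_i=0\bigg\}\in[0,\infty],
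\]
and let
\[
\Cc\coloneqq\big\{v\in\R^n:\lambda\cdot v\le k(\lambda)\text{ for all }\lambda\in\Lambda\big\}.
\]
The set $\Cc$ is closed and convex, and contains the negative orthant.

\begin{theorem}[Finite-horizon folk theorem]\label{th:folk}
For any linear contract and any $T>0$, we have $\Vc_T\subset T\Cc$. Under Assumption \ref{ass:H}, for every $v$ in the interior of $\Cc$ there is $C_v$ such that
\[
Tv-C_v\sqrt T\,\one_n\in\Vc_T,\qquad T\ge1.
\]
Under that assumption, $\Vc_T/T$ therefore converges to $\Cc$ in the sense of Kuratowski as $T\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step $1$: outer bound.} Let $k(\lambda)<\infty$. If $\lambda_j=0$, then $\zeta_j$ is unconstrained and enters $\lambda\cdot g$ linearly, so it does not enter at all. In the remaining variables, $\lambda\cdot g$ is a strictly concave quadratic. With a Lagrange multiplier $x\in\R^d$, we get
\[
\lambda\cdot g(\zeta)\le k(\lambda)+x\cdot\varsigma-\eta\|\varsigma\|^2,\qquad\varsigma\coloneqq\sum_i\lambda_i\zeta_i,
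\]
for all $\zeta$. Given an equilibrium, change measure so that $W^\delta_t-xt$ is a Brownian motion. Then $\lambda\cdot U$ has volatility $\varsigma$ and drift at least $\eta\|\varsigma\|^2-k(\lambda)$. Lemma \ref{lem:drift} gives $\lambda\cdot J(\delta)\le k(\lambda)T$.

\medskip
\emph{Step $2$: a smooth feedback.} Let $v$ be interior, so that $\lambda\cdot v<k(\lambda)$ on $\Lambda$. For $\lambda^0\in\Lambda$, choose $\zeta^0$ with $\sum_i\lambda^0_i\zeta^0_i=0$ and $\lambda^0\cdot g(\zeta^0)>\lambda^0\cdot v$. For $\lambda\in\Lambda$ near $\lambda^0$, the vectors $\zeta^0_i-\sum_j\lambda_j\zeta^0_j$ have the same two properties at $\lambda$. A finite partition of unity and the concavity of $g$ give a smooth map $\hat\zeta$ on $\Lambda$ with
\begin{equation}\label{eq:selection}
\sum_i\lambda_i\hat\zeta_i(\lambda)=0,\qquad\lambda\cdot g(\hat\zeta(\lambda))\ge\lambda\cdot v.
\end{equation}

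\emph{Step $3$: reaching the orthant.} Start from $U_0=Tv-C_v\sqrt T\one_n$. Use $\zeta_t=\hat\zeta(\lambda_t)$ in \eqref{eq:forward}, where
\[
\Phi_t\coloneqq\sqrt T\log\sum_i\exp\bigg(\frac{U^i_t-(T-t)v_i}{\sqrt T}\bigg),\qquad
\lambda_{i,t}\coloneqq\exp\bigg(\frac{U^i_t-(T-t)v_i-\Phi_t}{\sqrt T}\bigg).
\]
Written in terms of $X$, this is an SDE with bounded Lipschitz coefficients. By \eqref{eq:selection}, $\Phi$ has no martingale part, and
\[
\frac{\d\Phi_t}{\d t}=\lambda_t\cdot\big(v-g(\zeta_t)\big)+\frac1{2\sqrt T}\sum_i\lambda_{i,t}\|\zeta_{i,t}\|^2\le\frac{C}{\sqrt T},
\]
with $C$ independent of $T$. Hence $U^i_{T-1}\le v_i+(\log n+C-C_v)\sqrt T$. This is negative if $C_v>\log n+C+\|v\|$, and Proposition \ref{prop:debt} applies. The convergence follows because $\Cc$ is the closure of its interior.
\end{proof}

\paragraph{Interpretation of the limit set.}
Suppose the agents could sign a side contract that replaces $z_i$ by $z_i+\zeta_i$, with $\sum_i\zeta_i=0$. Their total certainty equivalent would rise at rate $\sum_ig_i(\zeta)$. Thus $k(\one_n/n)$ is the best gain per head from an enforceable, budget-balanced side contract. Other weights correspond to budget balance at other exchange rates. These programmes are of the same type as the constrained problem of \cite[Section 3.2]{BPT}. They are now solved by the agents rather than by the principal.

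\subsection{The optimal contract and identity pooling}

In this subsection, $(z_i)$ is the contract of \cite[Theorem 2.1]{BPT}, under either information structure. The principal has risk aversion $\gamma_{\rm P}>0$ over her payoff per agent, hence $\gamma_0\coloneqq\gamma_{\rm P}/n$ over her total payoff $\sum_i(Q^i_T-Y^i_T)$. Let $z_0$ be the loading of this total payoff on $X_T$. Let $J_0(\delta)$ be the change in its certainty equivalent relative to $\delta=0$, and set
\[
M_{ij}\coloneqq\frac{z^{Q,i,j}-\one_{\{i=j\}}}{\sqrt{c_j}}.
\]
The objective \cite[(2.4)]{BPT}, multiplied by $n$, reads
\[
\sum_{i=1}^n\bigg(\frac{a_i}{\sqrt{c_i}}-\frac{a_i^2}2\bigg)-\sum_{i=0}^n\frac{\gamma_i}2\|z_i\|^2.
\]
It is maximised over $z_1,\dots,z_n\in\Lc$, with $\sum_{i=0}^nz_i$ fixed. The first-order conditions say that $\gamma_iz_i+M_{ii}\theta_i-\gamma_0z_0$ is orthogonal to $\Lc$. Consequently, for $\zeta\in\Lc^n$ and $\delta^j=\theta_j\cdot\zeta_j$,
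\begin{equation}\label{eq:gopt}
g_i(\zeta)=(M\delta)_i-\gamma_0z_0\cdot\zeta_i-\frac12(\delta^i)^2-\frac{\gamma_i}2\|\zeta_i\|^2.
\end{equation}
We say that \emph{weighted identity pooling} holds if $\lambda^\top z^Q=\lambda^\top$, or equivalently $\lambda^\top M=0$, for some $\lambda\in\Lambda$.

\begin{theorem}[Collusion at every horizon]\label{th:collusion}
Let the optimal contract satisfy Assumption \ref{ass:H}, and let $T>0$.
\begin{itemize}
\item[$(i)$] Under either information structure, if weighted identity pooling fails, there is an equilibrium with $J_i>0$ for all agents $i$.
\item[$(ii)$] Under market information, if weighted identity pooling holds, there is no such equilibrium.
\item[$(iii)$] Under market information, every equilibrium satisfies $J_0\le-\sum_{i=1}^nJ_i$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step $1$: the linearised problem.} The process $\widetilde W_t\coloneqq W^0_t+\gamma_0z_0t$ generates $\F$, and is a Brownian motion under an equivalent measure. For $h>0$, let $\Kc_h$ be the set of $u\in\R^n$ such that, for some bounded $\Lc^n$-valued $\zeta$ and with $\delta^j=\theta_j\cdot\zeta_j$,
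\begin{equation}\label{eq:linear}
u_i-\int_0^h(M\delta)_i\,\d t+\int_0^h\zeta_i\cdot\d\widetilde W\le0\quad\text{a.s., for all }i.
\end{equation}
These are convex cones that increase with $h$ and contain the negative orthant. Put $\Kc\coloneqq\bigcap_{h>0}\overline{\Kc_h}$.

Fix $j$, and let $f\in\Lc$ be the unit vector with $B^j=f\cdot X$. Then $\theta_j\cdot f>0$, and $\theta_l\cdot f=0$ for $l\neq j$. Let $A_j\coloneqq(\theta_j\cdot f)Me_je_j^\top$. Take $u\in\Kc_h$ and a smooth compactly supported $\psi\ge0$, and define
\[
F(t,w)\coloneqq\E\big[\e^{A_jG-A_j^2(h-t)/2}\psi(w+G)\big]u,\qquad G\sim\mathcal N(0,h-t).
\]
Then $F(h,\cdot)=\psi u$, the derivative $\partial_wF$ is bounded, and
\[
\partial_tF+\tfrac12\partial^2_{ww}F+A_j\partial_wF=0.
\]
So the controls $\zeta_i=\partial_wF^i(t,f\cdot\widetilde W_t)f$ steer the linear dynamics in \eqref{eq:linear} from $F(0,0)$ to $\psi(f\cdot\widetilde W_h)u$. Continuing with the control for $u$, shifted in time and multiplied by $\psi(f\cdot\widetilde W_h)$, shows that $F(0,0)\in\Kc_{2h}$.

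Letting $\psi$ concentrate at a point $x$ gives $\exp(xA_j-hA_j^2/2)u\in\overline{\Kc_{2h}}$. Since $A_j^2$ is a multiple of $A_j$, we conclude that $\e^{xA_j}\Kc\subset\Kc$ for all $x\in\R$.

\medskip
\emph{Step $2$: the polar cone.} The cone $\Kc^\circ\coloneqq\{\lambda:\lambda\cdot u\le0\text{ on }\Kc\}$ is closed, lies in $\R^n_+$, and is stable under each $\exp(xA_j^\top)$. Moreover,
\[
\exp(xA_j^\top)\lambda=\lambda+s_j(x)(\lambda^\top M)_je_j,\qquad
s_j(x)\coloneqq\int_0^{x\,\theta_j\cdot f}\e^{M_{jj}y}\d y.
\]
The range of $s_j$ is an unbounded open interval containing $0$.

Suppose that $\lambda\in\Kc^\circ$ and $(\lambda^\top M)_j\ne0$. Letting $|s_j(x)|\to\infty$ and normalising, we obtain $e_j\in\Kc^\circ$. By Assumption \ref{ass:H}, $M_{jl}\ne0$ for some $l\ne j$. Then $e_j+sM_{jl}e_l\in\Kc^\circ$ for small $s$ of both signs, which contradicts $\Kc^\circ\subset\R^n_+$.

Hence $\lambda^\top M=0$ on $\Kc^\circ$. If weighted identity pooling fails, then $\Kc^\circ=\{0\}$. Each $\Kc_h$ is then dense and convex, so it equals $\R^n$.

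\medskip
\emph{Step $3$: proof of $(i)$.} Take $\zeta$ as in \eqref{eq:linear} for $u=2\one_n$ and $h=T/2$. Run \eqref{eq:forward} from $U_0=\varepsilon\one_n$ with the control $\varepsilon\zeta$. By \eqref{eq:gopt} and the boundedness of $\zeta$,
\[
U^i_{T/2}\le-\varepsilon+C\varepsilon^2\quad\text{a.s.}
\]
For small $\varepsilon$, Proposition \ref{prop:debt} gives $\varepsilon\one_n\in\Vc_T$.

\medskip
\emph{Step $4$: proof of $(ii)$ and $(iii)$.} Under market information, \eqref{eq:gopt} holds for all $\zeta$. If $\lambda^\top M=0$, it gives $k(\lambda)=0$. Theorem \ref{th:folk} then yields $\lambda\cdot J\le0$, which proves $(ii)$.

For $(iii)$ we may assume $J_0>-\infty$. Treat the principal as an agent $0$ with $\theta_0=0$ and $\delta^0=0$. Martingale representation gives $(U^0,\zeta_0)$ as in Lemma \ref{lem:rep}. Since $z_0\cdot\theta_j=-\sum_iM_{ij}$, the terms linear in $\delta$ cancel in the sum, and
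\[
\d\sum_{i=0}^nU^i=\frac12\bigg(\|\delta\|^2+\sum_{i=0}^n\gamma_i\|\zeta_i\|^2\bigg)\d t+\sum_{i=0}^n\zeta_i\cdot\big(\d W^\delta+\gamma_0z_0\d t\big).
\]
Lemma \ref{lem:drift} with $C=0$ gives $\sum_{i=0}^nJ_i\le0$.
\end{proof}

\begin{corollary}[Homogeneous teams]\label{cor:homog}
Consider $n\ge2$ identical agents under full information, with common parameters $(\gamma,c,\nu,\rho)$. If $\chi>1$, the optimal contract has a unique equilibrium. If $\chi<1$ and $n\chi\ne(n-1)\rho^2$, then for all $\gamma_{\rm P}>0$ and $T>0$ it has an equilibrium that every agent strictly prefers to the recommended one.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{th:threshold}. For the second, $z^Q$ has diagonal entries $z_d$ and off-diagonal entries $z_o>0$, by \cite[Proposition 3.3]{BPT}. So Assumption \ref{ass:H} holds. Weighted identity pooling would force $z_d+(n-1)z_o=1$, and hence $z_0\cdot\theta_j=0$ for all $j$. Testing the first-order condition of agent $i$ against the projection of $\theta_j$ on $\Lc$, for $j\ne i$, and using \eqref{eq:gram}, would give
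\[
\gamma z_o=\frac{(1-z_d)\rho^2}{nc\nu^2(1-\rho^2)}.
\]
As $1-z_d=(n-1)z_o$, this means $n\chi=(n-1)\rho^2$. Theorem \ref{th:collusion}$(i)$ concludes.
\end{proof}

\subsection{Restoring uniqueness}

We call $\delta$ a \emph{BMO profile} if $\E^\delta[\int_\tau^T\|\delta\|^2\d t|\Fc_\tau]$ is bounded by a constant, uniformly over stopping times $\tau$. For $R>0$, let
\[
\tau_R\coloneqq\inf\big\{t:\|Q_t-Q_0\|+|\log(S_t/S_0)|\ge R\big\}\wedge T.
\]

\begin{proposition}[Bounded efforts or bounded payments]\label{prop:cap}
$(i)$ For any linear contract, $\delta=0$ is the only equilibrium that is a BMO profile.

$(ii)$ Under either information structure, take a linear contract with $z_i\in\Lc$. Pay $Y^i_{\tau_R}$ instead of $Y^i_T$, and recommend $a\one_{[0,\tau_R]}$. This recommendation is the only equilibrium, and gives each agent $i$ the certainty equivalent $r_i$. As $R\to\infty$, the principal's utility converges to her utility under the linear contract with recommended play.
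\end{proposition}

\begin{proof}
$(i)$ We use two facts from Kazamaki \cite[Theorems 2.2 and 3.6]{Kaz}. First, BMO bounds are preserved by a change of measure whose density is the exponential of a BMO martingale. Second, they imply $\E[\exp(\eta\int_t^T\|\delta\|^2\d u)|\Fc_t]\le2$ for some $\eta>0$. This applies under $\P^\delta_i$ and under $\P^{\delta'}_i$, where $\delta'$ is the deviation $\beta=0$.

Suppose that $U$, and hence $\delta$, vanishes on $[T',T]$. For $t<T'$, take $\varepsilon=\sqrt{(T'-t)/T}$ in the inequality $\gamma_i|(b\delta)_i|\le\varepsilon\eta\|\delta\|^2+C/\varepsilon$. Under both measures, Jensen's inequality gives
\[
\E\bigg[\exp\bigg(\gamma_i\int_t^T|(b\delta)_i|\d u\bigg)\bigg|\Fc_t\bigg]\le\e^{C\sqrt{T'-t}}.
\]
The bound under $\P^\delta_i$ yields $U^i_t\le C\sqrt{T'-t}$. Agent $i$ may switch to $\beta=0$ at time $t$ on any event of $\Fc_t$, so the bound under $\P_i^{\delta'}$ yields $U^i_t\ge-C\sqrt{T'-t}$. Lemma \ref{lem:small} concludes.

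\medskip
$(ii)$ The reduction of Section \ref{sec:model} and the proof of $(i)$ are unchanged when $z_i$, $a_i$ and $b$ are multiplied by $\one_{[0,\tau_R]}$. In an equilibrium, $Y^i_{t\wedge\tau_R}+U^i_t$ is the conditional certainty equivalent of the payment minus future costs. It is bounded above, because the payment is bounded. It is bounded below, because the agent can revert to the recommendation. So $U$ is bounded.

Under $\P^\delta$, the drift of $\sum_iU^i$ is at least $\eta\|\zeta\|^2-C$. By localisation, $\delta$ is a BMO profile, and so $\delta=0$. Finally, write the principal's utility as an expectation under $\P$. The integrand converges a.s.\ and is dominated by $C\exp(C\sup_t\|X_t\|)$.
\end{proof}

\subsection{Economic interpretation}

\paragraph{Regime A: noisy signals or costly effort.}
When every agent is above the threshold, cross-signal loadings only share risk. The principal obtains the value computed in \cite{BPT} without any assumption on equilibrium selection.

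\paragraph{Regime B: precise signals and cheap effort.}
Under Assumption \ref{ass:H}, the same loadings let agents reward and punish each other. The collusive equilibrium of Theorem \ref{th:collusion} satisfies every participation constraint strictly. Its punishments can also be made rare. In the proof of Proposition \ref{prop:debt}, one may wait until $T-\varepsilon$ and begin with a lottery that cancels all debts with probability $1-\varepsilon$. Efforts are then uniformly bounded, except on an event of probability $\varepsilon$ during the last $\varepsilon$ units of time.

\paragraph{Regime C: identity pooling.}
As $\gamma_{\rm P}\to\infty$, the column sums of $z^Q$ tend to one. Identity \eqref{eq:gopt} passes to the limit, with $\gamma_0z_0$ replaced by its limit. Step $4$ above then shows that, under market information, every equilibrium of the limiting contract has $\sum_iJ_i\le0$.

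\paragraph{The role of transparency.}
The homogeneous calibration of \cite[Table 1]{BPT} has $n=6$, $\gamma=\nu=1$, $c=1.2$ and $\rho=0.6$. Thus $\chi=0.768$, and $n\chi=4.608$ differs from $(n-1)\rho^2=1.8$. By Corollary \ref{cor:homog}, the agents can collude under full information. Under market information, \eqref{eq:gram} gives $\gamma/\|\theta_i\|^2\approx1.097$, and the same contract has a unique equilibrium. Better public data can therefore be exactly what makes collusion enforceable.

\appendix
\section{Technical proofs}\label{sec:proofs}

\subsection{Uniqueness}

\begin{lemma}\label{lem:drift}
Let $\d H=m\,\d t+\varsigma\cdot\d W$, where $W$ is a Brownian motion under a measure equivalent to $\P$. Suppose that $H_{T'}=0$ and $m\ge\eta\|\varsigma\|^2-C$. Then $H_t\le C(T'-t)$ for $t\le T'$.
\end{lemma}

\begin{proof}
By It\^o's formula, $\exp(-2\eta(H_t+Ct))$ is a positive local supermartingale, hence a supermartingale. Its value at $T'$ is $\exp(-2\eta CT')$.
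\end{proof}

\begin{lemma}\label{lem:small}
Let $(U,\zeta)$ be associated with an equilibrium. Let $I$ be a set of agents with $b_{ij}\delta^j=0$ for $i\in I$ and $j\notin I$. Suppose there is $C$ such that, whenever $U^I\coloneqq(U^i)_{i\in I}$ vanishes on an interval $[T',T]$, we have $\|U^I_t\|\le C\sqrt{T'-t}$ for $t\le T'$. Then $U^I=0$ and $\delta^I=0$.
\end{lemma}

\begin{proof}
Drop the superscript $I$. We have $\|g(\zeta)\|\le C_1(\|\zeta\|+\|\zeta\|^2)$. Where $\|U\|\le1/(4C_1)$, the $\P^\delta$-drift of $\|U\|^2$ satisfies
\[
\|\zeta\|^2-2U\cdot g(\zeta)\ge\tfrac12\|\zeta\|^2-2C_1\|U\|\|\zeta\|\ge-2C_1^2\|U\|^2.
\]
Let $h\coloneqq(4CC_1)^{-2}$, and suppose that $U=0$ on $[T',T]$. On $[(T'-h)^+,T']$, the process $\exp(2C_1^2t)\|U_t\|^2$ is a bounded submartingale with terminal value $0$, so it vanishes. Start from $T'=T$ and repeat. We get $U=0$, hence $\zeta=0$ and $\delta=0$.
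\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}$(i)$]
Order the strongly connected components of the graph so that arrows between components point forwards. Let $I$ be a component, and assume by induction that $\delta$ vanishes on the earlier ones.

If $I=\{i\}$, then $(b\delta)_i=0$. The deviation $\beta=0$ has gain $0$, which forces $\delta^i=0$.

Otherwise, $\gamma_i>\|\theta_i\|^2$ for all $i\in I$. From now on, sums and the norm $\|\zeta\|$ run over $I$. Suppose that $U^I=0$ on $[T',T]$. Under $\P^\delta$, the drift of $\sum_jU^j$ is at least $\eta\|\zeta\|^2-C$. Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:up}
\sum_jU^j_t\le C(T'-t).
\end{equation}
Fix $i\in I$. By Lemma \ref{lem:rep}, there is an equivalent measure under which $W^\delta$ has drift $-\gamma_i(z_i+\zeta_i)$. Under it, $U^j$ has drift $m_j=-g_j(\zeta)-\gamma_i(z_i+\zeta_i)\cdot\zeta_j$, and
\[
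m_i\le-\frac{\gamma_i-\|\theta_i\|^2}2\|\zeta_i\|^2+C\|\zeta\|,\qquad
m_j\ge\frac{\gamma_j}4\|\zeta_j\|^2-C\|\zeta_i\|^2-C\|\zeta\|,\quad j\in I.
\]
For a small enough $\varepsilon\in(0,1/n)$, it follows that $\varepsilon\sum_jm_j-m_i\ge\eta\|\zeta\|^2-C$. Lemma \ref{lem:drift} now gives
\begin{equation}\label{eq:down}
\varepsilon\sum_jU^j_t-U^i_t\le C(T'-t),\qquad i\in I.
\end{equation}
Summing over $i$ yields $\sum_jU^j_t\ge-C(T'-t)$. Then \eqref{eq:down} bounds each $U^i_t$ from below, and \eqref{eq:up} bounds it from above. Thus $\|U^I_t\|\le C(T'-t)$ with $C$ independent of $T'$, and Lemma \ref{lem:small} applies.
\end{proof}

\subsection{Building blocks}

We construct $\delta$ forwards in time, together with accounts $(U^i)_{i\in I}$ for a set $I$ of agents. Agents outside $I$ play $\delta^i=0$. A \emph{move} on $[s,t]$ specifies $\delta$ on this interval and takes an $\Fc_s$-measurable $U_s$ to an $\Fc_t$-measurable $U_t$, in such a way that
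\begin{equation}\label{eq:move}
\E_i^{\delta'}\big[\e^{-\gamma_i(\Pi^i_{s,t}(\delta')+U^i_t)}\big|\Fc_s\big]\ge\e^{-\gamma_iU^i_s}
\end{equation}
for every $i\in I$ and every deviation of agent $i$, with equality if $\beta=\delta^i$ on $[s,t]$. Moves can be concatenated, and their parameters may be $\Fc_s$-measurable. We use the following ones, on deterministic time intervals called \emph{slots}.

\paragraph{Diffusive move.}
Run \eqref{eq:forward} for $i\in I$, with $\zeta_j=0$ for $j\notin I$ and $\|\zeta\|$ bounded by a finite $\Fc_s$-measurable variable. The stochastic exponential in \eqref{eq:key} then has conditional mean one, which proves \eqref{eq:move}. Taking $\zeta=0$ leaves a slot idle.

\paragraph{Lottery.}
Take $\delta=0$. The variable $f_0\cdot(X_t-2X_{(s+t)/2}+X_s)$ is unaffected by efforts and by constant drifts. So it is $\mathcal N(0,t-s)$ and independent of $\Fc_s$ under $\P$ and under every $\P^{\delta'}$ and $\P_i^{\delta'}$. Use it to draw $U_t$ so that $\e^{-\gamma_iU^i_t}$ has conditional mean $\e^{-\gamma_iU^i_s}$ for each $i$. Then \eqref{eq:move} holds because $\Pi^i_{s,t}(\delta')=-\frac12\int_s^t\beta^2\d u$.

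\paragraph{Task and punishment.}
A \emph{task} of agent $j$, with amplitude $A$ and width $L$, is a particular diffusive move. We set $\zeta_j=Af_j$ until $|f_j\cdot(W^\delta-W^\delta_s)|$ reaches $L$, and $\zeta_j=0$ afterwards. All other $\zeta_l$ vanish. Every account changes by at most a constant determined by $A$, $L$ and the slot.

For $l\ne j$, the process $f_j\cdot W^\delta$ is a Brownian motion with drift $-\gamma_lz_l\cdot f_j$ under $\P_l^{\delta'}$, whatever the deviation of agent $l$. So the probability that the task stops early does not depend on that deviation or on $A$, and tends to zero as $L\to\infty$.

If $j\to i$, a \emph{punishment of size $D$} of agent $i$ is a task of agent $j$ with $b_{ij}\vartheta_jA(t-s)=-D$, whose probability of stopping early under $\P_i^{\delta'}$ is at most $1/2$. It satisfies
\begin{equation}\label{eq:punish}
\E_i^{\delta'}\big[\e^{-\gamma_i\Pi^i_{s,t}(\delta')}\big|\Fc_s\big]\ge\tfrac12\e^{\gamma_iD}.
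\end{equation}

\paragraph{Settlement.}
Let $j\to l$. Consider two diffusive moves in which $\zeta_j=\pm Af_j$ up to a stopping time, and $\zeta$ vanishes otherwise. We require this time to be determined by the initial data and the increments of $f_j\cdot W^\delta$. As above, the conditional means $m_\pm$ of $\exp(-\gamma_lb_{lj}\int\delta^j\d u)$ under $\P_l^{\delta'}$ do not depend on the deviation of agent $l$.

Suppose that $\e^{-\gamma_lU^l}$ lies between $m_+$ and $m_-$. In a first slot, draw the sign by a lottery that leaves $U$ unchanged, with probabilities that make the mean of $m_\pm$ equal to $\e^{-\gamma_lU^l}$. In a second slot, run the chosen move, and then reset $U^l$ to $0$. The two slots form a move: \eqref{eq:move} holds for $l$ by the choice of probabilities, and for the others as before. We say that $j$ \emph{settles} the account of $l$.

Tasks can settle any account with $|U^l|\le R$, using an amplitude and a width that depend only on $R$ and the slot. Indeed, choose $|b_{lj}\vartheta_jA|(t-s)=R+\gamma_l^{-1}\log2$, and a width for which early stopping has probability at most $\e^{-\gamma_lR}/2$. One of $m_\pm$ is then at most $\e^{-\gamma_lR}$, and the other is at least $\e^{\gamma_lR}$.

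\paragraph{Schemes.}
Fix $t_0<t_1<\cdots$ increasing to $T$. A \emph{scheme} starts with a diffusive move on $[0,t_0]$ from a deterministic $U_0$. It continues with rounds on $[t_{m-1},t_m]$, $m\ge1$, each made of a fixed finite number of slots carrying the above moves. The last slot of a round must be entered with $U\le0$, and it carries the following lottery. With probability $1/2$ there is an \emph{amnesty}, and $U$ is set to $0$. Otherwise, each $\e^{-\gamma_iU^i}$ is replaced by $2\e^{-\gamma_iU^i}-1$, which keeps zero accounts at zero and negative accounts negative. Let $N$ be the round of the first amnesty. After $t_N$ we set $U=0$ and $\delta=0$.

\begin{lemma}[Verification]\label{lem:verif}
The profile $\delta$ of a scheme is admissible, and remains so if one coordinate is replaced by $0$. Let $i\in I$. Suppose there is $\eta>0$ such that, for infinitely many $m$ and every deviation of agent $i$,
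\begin{equation}\label{eq:C}
\E_i^{\delta'}\Big[\e^{-\gamma_i\Pi^i_{t_{m-1},t_m}(\delta')}\one_{\{N=m\}}\Big|\Fc_{t_{m-1}}\Big]\ge\eta\,\e^{-\gamma_iU^i_{t_{m-1}}}\quad\text{on }\{N\ge m\}.
\end{equation}
Then $J_i(\delta')\le U^i_0=J_i(\delta)$ for every deviation of agent $i$.
\end{lemma}

\begin{proof}
Since $N<\infty$ a.s., $\delta$ has a.s.\ bounded paths. Let $Z$ be the Girsanov density process of one of the profiles in the statement. On each slot, the profile is bounded by a variable known at the start of that slot. So $Z$ is a martingale on every $[0,t_m]$. The lotteries remain fair under $Z_{t_m}\cdot\P$, and therefore
\[
\E[Z_T]\ge\E\big[Z_{t_m}\one_{\{N\le m\}}\big]=1-2^{-m}.
\]
This proves admissibility. Now fix a deviation, and set
\[
p_m\coloneqq\E_i^{\delta'}\big[\e^{-\gamma_i\Pi^i_{0,t_m}(\delta')}\one_{\{N=m\}}\big],\qquad
q_m\coloneqq\E_i^{\delta'}\big[\e^{-\gamma_i(\Pi^i_{0,t_m}(\delta')+U^i_{t_m})}\one_{\{N>m\}}\big].
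\]
By \eqref{eq:move}, and because $\delta=0$ after $t_N$,
\[
\sum_{l=1}^mp_l+q_m\ge\e^{-\gamma_iU^i_0},\qquad\e^{-\gamma_iJ_i(\delta')}\ge\sum_{l\ge1}p_l.
\]
Both are equalities when $\delta'=\delta$. If the series diverges, then $J_i(\delta')=-\infty$. Otherwise $p_m\to0$, and \eqref{eq:C} gives $\eta q_{m-1}\le p_m$ for infinitely many $m$. So $\liminf_mq_m=0$, and $\sum_lp_l\ge\e^{-\gamma_iU^i_0}$. For $\delta'=\delta$ the series is at most $\e^{-\gamma_iU_0^i}$, so equality holds.
\end{proof}

Condition \eqref{eq:C} says that a debt cannot be postponed for ever: whatever the agent does, a fixed fraction of its disutility is incurred in the current round. The next lemma provides this property, and is where the threshold is used.

\begin{lemma}[Trial]\label{lem:trial}
Let $f$ be a unit vector, set $\vartheta\coloneqq\theta_i\cdot f$, and suppose that $\kappa\coloneqq\vartheta^2-\gamma_i>0$. Let $D$, $K$ and $h$ be positive and $\Fc_s$-measurable, with $s+h<T$. Define $A>0$ by $\kappa A^2h=8D+4K$, and set
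\begin{gather*}
V_t\coloneqq\tfrac12(\vartheta^2+\gamma_i)A^2(t-s)+Af\cdot(W^{\delta,i}_t-W^{\delta,i}_s),\\
\tau\coloneqq\inf\big\{t\ge s:V_t=D-\tfrac12(D\wedge1)\big\}\wedge(s+h).
\end{gather*}
Suppose that $\delta^i=A\vartheta$ on $[s,\tau]$, and call $F\coloneqq\{V_\tau\le-K\}$ the event of failure. Then every deviation of agent $i$ satisfies
\begin{equation}\label{eq:trial}
\E_i^{\delta'}\bigg[\exp\bigg(\frac{\gamma_i}2\int_s^\tau\beta^2\d t+\gamma_iD\one_F\bigg)\bigg|\Fc_s\bigg]\ge\e^{-\gamma_i}3^{-\gamma_i/\kappa}\,\e^{\gamma_iD}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w_t\coloneqq A\int_s^t(\vartheta\beta\,\d u+f\cdot\d W^{\delta',i})$. Then $V_t=w_t-\kappa A^2(t-s)/2$ on $[s,\tau]$. Define
\[
G_t\coloneqq1+\e^{\kappa V_t/2+\kappa^2A^2(t-s)/8}+\e^{\kappa V_t}=1+\Ec(\kappa w/2)_t+\Ec(\kappa w)_t,
\]
and $\widehat U\coloneqq-D+\kappa^{-1}\log G$. We have $\d G=\kappa\phi G\,\d w$ for a process $\phi$ with values in $[0,1]$. It\^o's formula gives
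\[
\d\widehat U-\tfrac12\beta^2\d t=A\phi f\cdot\d W^{\delta',i}+\tfrac{\gamma_i}2A^2\phi^2\d t-\tfrac12(\beta-\vartheta A\phi)^2\d t.
\]
Since $0\le A\phi\le A$, it follows that
\[
\E_i^{\delta'}\bigg[\exp\bigg(\frac{\gamma_i}2\int_s^\tau\beta^2\d t-\gamma_i\widehat U_\tau\bigg)\bigg|\Fc_s\bigg]\ge\e^{-\gamma_i\widehat U_s}=3^{-\gamma_i/\kappa}\e^{\gamma_iD}.
\]
It remains to check that $-\widehat U_\tau\le1+D\one_F$. On $F$, this follows from $G\ge1$. If the barrier is reached, the third term of $G$ gives $\widehat U_\tau\ge-1/2$. In the remaining case, $\tau=s+h$ and $V_\tau>-K$. The second term of $G_\tau$ then exceeds $\e^{\kappa D}$ by the choice of $A$, so $\widehat U_\tau\ge0$.
\end{proof}

\subsection{Construction of the equilibria}

\begin{proof}[Proof of Proposition \ref{prop:debt}]
Take $I=\{1,\dots,n\}$, and assign the rounds to the agents in rotation. A round assigned to agent $i$ has three slots: a trial, a punishment if he fails, and the amnesty lottery. The round starts at time $s$ with $D_j\coloneqq-U^j_s>0$ for all $j$. We must keep all accounts negative and verify \eqref{eq:C}. Put $D\coloneqq D_i$.

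\medskip
\emph{Step $1$: the punishment.} By Assumption \ref{ass:H}, some arrow points to $i$. Use it to fix a punishment of size $D$ in the second slot. It changes every account by at most some $\Fc_s$-measurable $R$.

\medskip
\emph{Step $2$: the trial.} Take $f\coloneqq\theta_i/\|\theta_i\|$, so that $\kappa>0$. Let $\Gamma_j\coloneqq\gamma_j+(\theta_j\cdot f)^2$. Set $\varphi_i(v)\coloneqq v$ and, for $j\neq i$,
\[
\varphi_j(v)\coloneqq-\frac1{\Gamma_j}\log\big(\pi_j+(1-\pi_j)\e^{-\Gamma_iv}\big),\qquad\pi_j\coloneqq\e^{-\Gamma_jD_j/3}.
\]
All these functions vanish at $0$, tend to $-\infty$ at $-\infty$, and satisfy
\begin{equation}\label{eq:ode}
\varphi_j''+\Gamma_i\varphi_j'=\Gamma_j(\varphi_j')^2,\qquad0<\varphi_j'\le\Gamma_i/\Gamma_j.
\end{equation}
Also, $\varphi_j<D_j/3$ for $j\ne i$. Choose $K$ such that $\varphi_j(-K)<-R$ for all $j$.

With the notation of Lemma \ref{lem:trial}, run the diffusive move
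\[
\zeta_{j,t}\coloneqq A\varphi_j'(V_t)f\,\one_{\{t\le\tau\}},\qquad j\in I.
\]
It is well defined, because $V$ solves a scalar SDE driven by $X$ with Lipschitz coefficients. By \eqref{eq:forward2}, \eqref{eq:ode} and It\^o's formula,
\[
U^j_\tau=-D_j+\varphi_j(V_\tau)+\int_s^\tau\big((\gamma_jz_j-\gamma_iz_i)\cdot\zeta_j-(b\delta)_j\big)\d t.
\]
Both the last integral and $\int_s^\tau|(b\delta)_i|\d t$ are bounded in absolute value by
\[
CAh=C\sqrt{h(8D+4K)/\kappa}.
\]
Choose $h$ shorter than the slot, and so small that this bound is at most $\min(1,D_1,\dots,D_n)/3$. Then $U_\tau<0$. On $F$ we even have $U^j_\tau<-R$ for every $j$. We carry out the punishment on $F$, and leave the second slot idle otherwise. All accounts are negative when the lottery starts, so the scheme can continue.

\medskip
\emph{Step $3$: verification.} Condition successively on the start of each slot. The lottery contributes a factor at least $1/2$ to the left-hand side of \eqref{eq:C}. By \eqref{eq:punish}, the second slot contributes at least $\frac12\exp(\gamma_iD\one_F)$. In the first slot, $-\Pi^i\ge\frac12\int_s^\tau\beta^2\d t-1$. Thus \eqref{eq:trial} gives \eqref{eq:C}, with $\eta=\frac14\e^{-2\gamma_i}3^{-\gamma_i/\kappa}$, in every round assigned to $i$. Lemma \ref{lem:verif} concludes.
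\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}$(ii)$]
Label the given agent $1$. Let $1\to2\to\cdots\to\ell\to1$ be a shortest cycle through him, and take $I=\{1,\dots,\ell\}$. By minimality,
\begin{equation}\label{eq:chord}
b_{lj}=0\ \text{ for }j+1<l\le\ell,\qquad b_{1j}=0\ \text{ for }1<j<\ell.
\end{equation}
The other agents may be above the threshold, so only agent $1$ carries a debt from one round to the next. He will pay for his own punishment through the cycle.

\medskip
\emph{Step $1$: a round.} Take $t_0=0$. Each round starts from a state $(-D,0,\dots,0)$ with $D>0$, the first value of $D$ being the one in the statement. It has three phases.

First comes the trial of Lemma \ref{lem:trial}, with $f=\pm f_1$ and $h$ the length of the slot. We set $\zeta_1=Af\one_{\{t\le\tau\}}$ and $\zeta_j=0$ for $j\ne1$. Here $\kappa=\vartheta_1^2-\gamma_1>0$. The two signs affect agent $2$ in opposite directions, so $1$ lies between the corresponding $m_\pm$. We draw the sign as in a settlement, which keeps $U^2$ at $0$. By \eqref{eq:chord}, the accounts $U^3,\dots,U^\ell$ do not move. The account $U^1$ becomes $-D+V_\tau<0$.

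The second phase is idle unless agent $1$ has failed. In that case, agent $\ell$ gives him a punishment of size $D$. Then, for $j=\ell-1,\dots,1$ in turn, agent $j$ settles the account of $j+1$ by a task. By \eqref{eq:chord}, this does not disturb the accounts already settled. So the phase ends with $U^2=\dots=U^\ell=0$.

By induction along these $\ell$ moves, their amplitudes and widths can be fixed in terms of $D$ and the slots alone. Hence they change $U^1$ by at most some $R$ that does not depend on $K$. We choose $K>R$ in the trial, so that $U^1<0$ at the end of the phase.

The third phase is the amnesty lottery. If no amnesty is granted, the state again has the required form.

\medskip
\emph{Step $2$: agents on the cycle.} By \eqref{eq:chord}, $(b\delta)_1=0$ outside the punishment. So \eqref{eq:punish} and \eqref{eq:trial} give \eqref{eq:C} for agent $1$, as in the previous proof. For $j\in\{2,\dots,\ell\}$, the account $U^j$ is zero both at the start of the round and just before the amnesty lottery. So \eqref{eq:move} gives \eqref{eq:C} with $\eta=1/2$. By Lemma \ref{lem:verif}, no agent in $I$ can profit from a deviation, and $J_1(\delta)=U_0^1$.

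\medskip
\emph{Step $3$: the other agents.} Let $l\notin I$. By construction, $\delta$ is a fixed measurable functional of $(f_j\cdot W^\delta)_{0\le j\le\ell}$. Under $\P_l^{\delta'}$, this process is a Brownian motion whose constant drift and covariance do not depend on the deviation of agent $l$. Hence the law of $\int_0^T(b\delta)_l\d t$ does not depend on it either, and $\beta=0$ is optimal.

It remains to show that $J_l(\delta)>-\infty$. We know that $\E_i^\delta[\exp(-\gamma_i\Pi^i_{0,T})]<\infty$ for $i\in I$. The densities $\d\P_i^\delta/\d\P^\delta$ and their inverses have all moments. By H\"older's inequality, for small $\eta>0$,
\[
\E^\delta\bigg[\exp\bigg(-\eta\sum_{i\in I}\Pi^i_{0,T}\bigg)\bigg]<\infty.
\]
Moreover, $-\sum_{i\in I}\Pi^i_{0,T}\ge\frac14\int_0^T\|\delta\|^2\d t-C$. Therefore $\int_0^T\|\delta\|\d t$ has all exponential moments under $\P^\delta$, and so under $\P_l^\delta$. Thus $J_l(\delta)$ is finite, and $\delta$ is an equilibrium.
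\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58:1041--1063, 1990.
\bibitem{BPT} I. Ben Tahar, D. Possama\"i and X. Tan. Optimal incentive scheme for ESG disclosure. arXiv:2604.24344, 2026.
\bibitem{BK} J.-P. Beno\^it and V. Krishna. Finitely repeated games. \emph{Econometrica}, 53:905--922, 1985.
\bibitem{BF} B. Bernard and C. Frei. The folk theorem with imperfect public information in continuous time. \emph{Theoretical Economics}, 11:411--453, 2016.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.
\bibitem{CY} Y.-K. Che and S.-W. Yoo. Optimal incentives for teams. \emph{American Economic Review}, 91:525--541, 2001.
\bibitem{EP} R. \'Elie and D. Possama\"i. Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization}, 57:1157--1188, 2019.
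\bibitem{Frei} C. Frei. Splitting multidimensional BSDEs and finding local equilibria. \emph{Stochastic Processes and their Applications}, 124:2654--2671, 2014.
\bibitem{FL} D. Fudenberg and D. K. Levine. Efficiency and observability with long-run and short-run players. \emph{Journal of Economic Theory}, 62:103--135, 1994.
\bibitem{HS} N. Hern\'andez-Santib\'a\~nez. Principal--multiagents problem under equivalent changes of measure: general study and an existence result. \emph{Stochastic Processes and their Applications}, 177, 2024.
\bibitem{HM87} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55:303--328, 1987.
\bibitem{HM90} B. Holmstr\"om and P. Milgrom. Regulating trade among agents. \emph{Journal of Institutional and Theoretical Economics}, 146:85--105, 1990.
\bibitem{IK} R. Iijima and A. Kasahara. Gradual adjustment and equilibrium uniqueness under noisy monitoring. Working paper, 2016.
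\bibitem{Itoh} H. Itoh. Coalitions, incentives, and risk sharing. \emph{Journal of Economic Theory}, 60:410--427, 1993.
\bibitem{KK} Y. Kamada and M. Kandori. Revision games. \emph{Econometrica}, 88:1599--1630, 2020.
\bibitem{Kaz} N. Kazamaki. \emph{Continuous exponential martingales and BMO}. Lecture Notes in Mathematics 1579, Springer, 1994.
\bibitem{KSS} H. K. Koo, G. Shim and J. Sung. Optimal multi-agent performance measures for team contracts. \emph{Mathematical Finance}, 18:649--667, 2008.
\bibitem{Ma} C.-T. Ma. Unique implementation of incentive contracts with many agents. \emph{Review of Economic Studies}, 55:555--572, 1988.
\bibitem{Moo} D. Mookherjee. Optimal incentive schemes with many agents. \emph{Review of Economic Studies}, 51:433--446, 1984.
\bibitem{Rub} A. Rubinstein. Equilibrium in supergames with the overtaking criterion. \emph{Journal of Economic Theory}, 21:1--9, 1979.
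\bibitem{San} Y. Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica}, 75:1285--1329, 2007.
\bibitem{Wang} S. Wang. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762, 2026.
\bibitem{XZ} H. Xing and G. \v{Z}itkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Annals of Probability}, 46:491--550, 2018.
\end{thebibliography}}

\end{document}
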